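# An Asymptotic Spectrum and a Normal Form for Continuous Semistrictly Quasiconvex Functions on ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of a quasiconvex function can be recovered from its qx-asymptotic function. For nonconstant, continuous and semistrictly quasiconvex functions $f:\mathbb R^n\to\mathbb R$, we prove that the qx-asymptotic function and the dimension of the set of minimizers determine $f$ up to a homeomorphic change of variables. Only $2n+1$ minimax values of the qx-asymptotic function are needed, and in suitable continuous coordinates $f$ is a maximum of $n$ functions of one variable. If increasing changes of scale are also allowed, these functions fall into exactly $\frac12\big((8n+5)3^{n-1}-1\big)$ types. As applications, within the same class, we find all bifurcation values and characterize the functions that can be made convex by a change of variables and of scale.

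**Keywords** Asymptotic cones · Asymptotic functions · Quasiconvexity · Normal forms · Hidden convexity

**Mathematics Subject Classification** 26B25 · 52A20 · 58K15 · 90C26

## 1 Introduction

All nonempty sublevel sets of a closed convex function have the same asymptotic cone [1]. For a quasiconvex function the cone may grow with the level, and several tools have been proposed to describe such functions at infinity (see [2–4]). Hadjisavvas, Lara and Martínez-Legaz [5] collected all these cones in one object, the qx-asymptotic function $f^{qx}$. They showed that it detects whether $f$ is bounded, and whether its set of minimizers is nonempty and compact.

Neither property is affected by a homeomorphic change of variables, although $f^{qx}$ is defined through the linear structure. This suggests a question: which properties of $f$ that do not depend on the coordinates are determined by $f^{qx}$?

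Answering it requires a classification of functions up to changes of variables. For a single convex body, the topological classification by the asymptotic cone is classical [6,7]. Global structure theorems are known for convex functions [8], for smooth coercive functions with one critical point [9] and, recently, for smooth functions satisfying a global inequality of Polyak–Łojasiewicz type [10,11]. For these functions on $\mathbb R^n$, all level sets above the infimum are homeomorphic. The level sets of a quasiconvex function, in contrast, may change their topology several times, even when the function is smooth and has no critical point.

We answer the question for nonconstant, continuous and semistrictly quasiconvex functions $f:\mathbb R^n\to\mathbb R$. The only topological information that $f^{qx}$ can miss is the dimension of the set of minimizers, counted as $-1$ if this set is empty. We extract from $f^{qx}$ numbers $c_0\le\dots\le c_{2n}$ by a formula of Courant–Fischer type, and we construct a homeomorphism $\phi$ of $\mathbb R^n$ such that
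$$f(\phi(x))=\max\{\psi_1(x_1),\dots,\psi_n(x_n)\},$$
where $\psi_k$ has the limits $c_{2k-1}$ at $+\infty$ and $c_{2k}$ at $-\infty$. Thus one change of variables turns all sublevel sets into boxes. We also decide exactly when two such functions differ by a change of variables. We do not assume coercivity, smoothness or the existence of a minimizer.

Section 2 collects the notation and the known results that we use. In Section 3 we define the numbers $c_j$, prove the classification and the normal form, and compare them with earlier work. In Section 4 we count the types, locate the bifurcation values and characterize hidden convexity.

## 2 Preliminaries and Basic Definitions

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $\mathbb S=\mathbb S^{n-1}$ for the unit sphere, and $O(n)$ for the orthogonal group. The distance to a set $A$ is $\operatorname{dist}_A$. Manifolds have no boundary, and smooth means $C^\infty$.

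The asymptotic cone of a nonempty, closed and convex set $A$ is
$$A^\infty=\{u:\ x+tu\in A,\ \forall\, t\ge0\}.$$
It does not depend on $x\in A$, and it equals $\{0\}$ iff $A$ is compact [1].

A function $f:\mathbb R^n\to\mathbb R$ is quasiconvex if its sublevel sets $S_\lambda(f):=\{f\le\lambda\}$ are convex. It is semistrictly quasiconvex if $f(x)<f(y)$ implies $f<f(y)$ on $]x,y[$. For continuous functions, the second property implies the first [12, Theorem 2.3.2].

We denote by $\mathcal Q_n$ the class of nonconstant, continuous and semistrictly quasiconvex functions $f:\mathbb R^n\to\mathbb R$. For $f\in\mathcal Q_n$ we set
$$m:=\inf f,\qquad M:=\sup f,\qquad J(f):=\,]m,M[,\qquad d(f):=\dim\operatorname{argmin}f,$$
with $\dim\emptyset:=-1$. The values $m$ and $M$ may be infinite. For $1\le r\le\infty$, we call $f$ *$C^r$-regular* if it is of class $C^r$ and has no critical point on $\{f>m\}$. Every nonconstant pseudoconvex function of class $C^r$ is $C^r$-regular.

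The following facts are standard.

**Lemma 2.1** *A continuous quasiconvex function $f:\mathbb R^n\to\mathbb R$ is semistrictly quasiconvex iff $S_\lambda(f)=\operatorname{cl}\{f<\lambda\}$ for all $\lambda>\inf f$. In this case, for such $\lambda$,*
$$\operatorname{int}S_\lambda(f)=\{f<\lambda\},\qquad \operatorname{bd}S_\lambda(f)=\{f=\lambda\}.$$

*Proof* Necessity follows from the definition. Conversely, if $f(x)<f(y)$, then $x$ lies in the open convex set $\{f<f(y)\}$ and $y$ lies in its closure, so this set contains $]x,y[$. The last assertion holds because an open convex set is the interior of its closure. □

The qx-asymptotic function of a proper, lower semicontinuous (lsc) and quasiconvex function $f$ is
$$f^{qx}(u):=\inf\{\lambda:\ u\in(S_\lambda(f))^\infty\}=\inf_{x\in\mathbb R^n}\sup_{t\ge0}f(x+tu).\tag{1}$$
The second equality is [5, Proposition 3.1]. By [5, Section 3.1], $f^{qx}$ is lsc, $f^{qx}(0)=\inf f$, and
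$$K_\lambda:=S_\lambda(f^{qx})=(S_\lambda(f))^\infty\qquad\text{whenever }S_\lambda(f)\ne\emptyset.\tag{2}$$

**Definition 2.1** Two functions $f,g:\mathbb R^n\to\mathbb R$ are *equivalent*, written $f\sim g$, if $f=g\circ\phi$ for some homeomorphism $\phi$ of $\mathbb R^n$. They have the *same type* if $f\sim\tau\circ g$ for some increasing homeomorphism $\tau:g(\mathbb R^n)\to f(\mathbb R^n)$.

We use two results from topology. The first is invariance of domain: a continuous bijection between manifolds of the same dimension is a homeomorphism. The second is a standard consequence of the stable homeomorphism theorem, which is classical for $k\le3$ and is due to Kirby [13] for $k\ge5$ and to Quinn [14] for $k=4$. We need it only for functions with more than one minimizer.

**Theorem 2.1** *For $k\ge1$, every orientation-preserving homeomorphism of $\mathbb R^k$ or of $\mathbb S^k$ is isotopic to the identity.*

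## 3 The Asymptotic Spectrum

In this section we attach finitely many numbers to $f^{qx}$ and use them to classify the functions of $\mathcal Q_n$.

### 3.1 Definition and Properties

The eigenvalues of a quadratic form are minimax values over subspaces. Since $f^{qx}$ need not be even, we use half-subspaces as well. Set
$$E_0:=\{0\},\qquad E_{2k-1}:=E_{2k-2}+\mathbb R_+e_k,\qquad E_{2k}:=E_{2k-2}+\mathbb Re_k\qquad(1\le k\le n).$$

**Definition 3.1** The *asymptotic spectrum* of $f\in\mathcal Q_n$ consists of the extended real numbers
$$c_j=c_j(f):=\min_{R\in O(n)}\ \sup_{u\in E_j}f^{qx}(Ru),\qquad 0\le j\le 2n.$$
The *bars* of $f$ are the intervals, possibly empty,
$$I_k(f):=J(f)\cap[c_{2k},c_{2k+1}[,\qquad 0\le k\le n-1.$$

The minimum is attained because $O(n)$ is compact and a supremum of lsc functions is lsc. The word "bar" is borrowed from persistent homology.

**Proposition 3.1** *Let $f\in\mathcal Q_n$, let $A:=\operatorname{argmin}f$, and let $j_0$ be the largest index with $c_{j_0}=c_0$.*

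(a) *We have $m=c_0\le c_1\le\dots\le c_{2n}=M$.*

(b) *If $S_\lambda(f)\neq\emptyset$ and $0\le k\le n-1$, then $K_\lambda$ is a subspace of dimension $k$ iff $c_{2k}\le\lambda<c_{2k+1}$.*

(c) *If $j_0=2k$, then $A\ne\emptyset$, $A^\infty$ is a subspace of dimension $k$, and $f$ is constant on each translate of $A^\infty$. If $j_0$ is odd, then either $A=\emptyset$ or $A^\infty$ is not a subspace.*

(d) *If $A\ne\emptyset$, then $d(f)\ge\lceil j_0/2\rceil$.*

*Proof* (a) The sets $E_j$ increase, and $c_0=f^{qx}(0)=m$. By (1), $c_{2n}\le M$. For $\lambda\in J(f)$ we have $S_\lambda(f)\ne\mathbb R^n$, so $K_\lambda\neq\mathbb R^n$ and $c_{2n}>\lambda$.

(b) We have $c_j\le\lambda$ iff $K_\lambda$ contains an orthogonal image of $E_j$. Moreover, a convex cone that strictly contains a subspace $L$ contains $L+\mathbb R_+e$ for some unit vector $e\perp L$. These two facts give (b).

(c) Let $j_0=2k$. By (b), the nested cones $K_\lambda$ with $m<\lambda<c_{2k+1}$ all equal one subspace $L$ of dimension $k$. So every $S_\lambda(f)$ with $\lambda>m$ is invariant under $L$, and hence so is $f$. For $m<\lambda<c_{2k+1}$, the nonempty set $S_\lambda(f)\cap L^\perp$ has asymptotic cone $\{0\}$ and is compact. Thus $A\ne\emptyset$, and $A^\infty=K_m=L$. The assertion for odd $j_0$ follows from (b) with $\lambda=m$, since $A\neq\mathbb R^n$.

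(d) The cone $A^\infty=K_m$ contains an orthogonal image of $E_{j_0}$. □

**Remark 3.1** We have $j_0=2k$ iff $I_k(f)$ is nonempty and has infimum $m$. Hence $J(f)$ and the bars decide which case of (c) occurs.

**Example 3.1** On $\mathbb R^2$, let $f(x):=-x_2/\sqrt{1+x_1^2}$ for $x_2\ge0$, and $f(x):=-x_2$ for $x_2\le0$. Then $K_\lambda=\{u_2\ge|\lambda||u_1|\}$ for $\lambda<0$, and $K_\lambda=\{u_2\ge0\}$ for $\lambda\ge0$. So $f^{qx}$ takes a continuum of values. The spectrum is $(-\infty,-\infty,0,0,+\infty)$, and both bars are empty.

### 3.2 Chains of Cones

We first study the family $(K_\lambda)$ on its own.

**Definition 3.2** A *chain* on an open interval $J$ is a family $K=(K_\lambda)_{\lambda\in J}$ of closed convex cones, different from $\mathbb R^n$, such that $K_\lambda=\bigcap_{\mu>\lambda}K_\mu$. Its $k$-th bar is the set of those $\lambda$ for which $K_\lambda$ is a subspace of dimension $k$. We set
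$$\Omega(K):=\{(u,\lambda)\in\mathbb S\times J:\ u\notin K_\lambda\}.$$
Two chains $K,K'$ on $J$ are *isomorphic* if there is a smooth diffeomorphism $\Omega(K)\to\Omega(K')$ that preserves $\lambda$.

The set $\Omega(K)$ is open, since $u\notin K_\lambda$ implies $u\notin K_\mu$ for some $\mu>\lambda$. For $f\in\mathcal Q_n$, the cones (2) form a chain on $J(f)$, whose bars are those of $f$.

A chain may jump on a dense set of levels. The next lemma handles all these jumps at once. Removing half-lines by pushing them to infinity is a familiar device; see [15] for a symplectic version.

**Lemma 3.1** *Let $W$ and $P$ be smooth manifolds, and let $W_0\subseteq W$ be an open set identified diffeomorphically with $P\times\mathbb R$. Let $z:P\to\mathbb R\cup\{+\infty\}$, and assume that*
$$Z:=\{(p,t)\in W_0:\ t\ge z(p)\}$$
*is closed in $W$. Then there is a smooth diffeomorphism $W\setminus Z\to W$ that is the identity outside $W_0$ and preserves $p$ on $W_0\setminus Z$.*

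*Proof* The function $z$ is lsc, so it is the pointwise limit of a nondecreasing sequence of continuous real functions $w_i$. Choose smooth functions $z_i$ with $w_i-2^{-i}<z_i<w_i-2^{-i-1}$. Then $z_i<z_{i+1}<z$ and $z_i\to z$.

Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\sigma(0)=0$ and $\sigma(1)=1$. On $W_0\setminus Z$ define
$$T(p,t):=\sum_{i\ge1}\sigma\left(\frac{t-z_i(p)}{z_{i+1}(p)-z_i(p)}\right).$$
The sum is locally finite. Hence $T$ is smooth, nonnegative and nondecreasing in $t$. Also, $T(p,t)\to+\infty$ as $t\uparrow z(p)$.

Take a smooth $\chi:W\to[0,1]$ that equals $1$ on $Z$ and whose closed support lies in $W_0$. The field $\chi\,\partial_t$ on $P\times\mathbb R$ is complete. Write its flow as $(p,t)\mapsto(p,\Phi(s,p,t))$, and define
$$\Lambda(p,t):=(p,\ell(p,t)),\qquad \ell(p,t):=\Phi(T(p,t),p,t).$$
The map $\Lambda$ is the identity off the support of $\chi$, so it extends smoothly by the identity to $W\setminus Z$.

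Since $\partial_t\Phi>0$, $\partial_s\Phi\ge0$ and $\partial_tT\ge0$, we have $\partial_t\ell>0$. Thus $\Lambda$ is an injective local diffeomorphism.

It remains to check that $\ell(p,\cdot)$ maps $]-\infty,z(p)[$ onto $\mathbb R$. We have $t\le\ell(p,t)\le t+T(p,t)$. This gives $\ell\to-\infty$ as $t\to-\infty$, and it settles the case $z(p)=+\infty$. If $z(p)$ is finite, then $\chi(p,\cdot)\ge\frac12$ on $[z(p)-\eta,+\infty[$ for some $\eta>0$. So $\ell(p,t)\ge t+\frac12T(p,t)$ for $t$ near $z(p)$, and $\ell\to+\infty$ as $t\uparrow z(p)$. □

The following proposition is the main step of the classification.

**Proposition 3.2** *Two chains on $J$ with the same bars are isomorphic.*

*Proof* We transform a chain $K$, by isomorphisms that keep its bars, into a chain that depends only on the bars. Note that applying one orthogonal map to all the cones is such a transformation.

*Step 1: reduction to the cones $E_j$.* We show by induction on $k=0,\dots,n$ that we can arrange the following:
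$$\text{every }K_\lambda\text{ is one of }E_0,\dots,E_{2k-1},\text{ or contains }E_{2k}.\tag{3}$$
This is trivial for $k=0$. Assume it for some $k<n$.

For the cones $K_\lambda$ that strictly contain $E_{2k}$, the sets $K_\lambda\cap E_{2k}^\perp\cap\mathbb S$ are nonempty, compact and nested. After an orthogonal map that fixes $E_{2k}$ pointwise, we may assume that all of them contain $e:=e_{k+1}$. Then $J$ splits into three consecutive intervals, some of which may be empty:

- on the first, $e\notin K_\lambda$, and $K_\lambda$ is one of $E_0,\dots,E_{2k}$;
- on the second, denoted by $G$, we have $e\in K_\lambda$ and $-e\notin K_\lambda$, so $K_\lambda\cap E_{2k+2}=E_{2k+1}$;
- on the third, $K_\lambda\supseteq E_{2k+2}$.

Since $K$ is a chain, none of these intervals has a largest element. Put $K'_\lambda:=E_{2k+1}$ on $G$ and $K'_\lambda:=K_\lambda$ elsewhere. Then $K'$ is a chain satisfying (3) with $k+1$ in place of $k$. It has the same bars as $K$, because on $G$ neither cone is a subspace.

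Set
$$W:=\Omega(K'),\qquad Z:=W\setminus\Omega(K),\qquad W_0:=\{(u,\lambda)\in W:\ u\notin E_{2k+2}\}.$$
The set $Z$ is closed in $W$ and contained in $W_0$. Each $K'_\lambda$ either contains $E_{2k+2}$ or is contained in it, so $K'_\lambda\cup E_{2k+2}$ is invariant under translations along $\mathbb Re$. Therefore, with $P:=\{(v,\lambda)\in W_0:\ v\perp e\}$, the map
$$((v,\lambda),t)\mapsto\left(\frac{v+te}{\|v+te\|},\lambda\right)$$
identifies $P\times\mathbb R$ with $W_0$.

The section of $Z$ over $(v,\lambda)$ is empty if $\lambda\notin G$. If $\lambda\in G$, it is the closed set $\{t:\ v+te\in K_\lambda\}$. This set is stable under increasing $t$, since $e\in K_\lambda$. It is not $\mathbb R$, since $-e\notin K_\lambda$. By Lemma 3.1, $K$ and $K'$ are isomorphic.

For $k=n$, property (3) says that every $K_\lambda$ is one of $E_0,\dots,E_{2n-1}$.

*Step 2: cancellation.* Suppose that, for some $k\ge1$, the cone $E_{2k+1}$ occurs in $K$ and $E_{2k}$ does not. Let $G:=\{\lambda:\ K_\lambda=E_{2k+1}\}$. Put $K'_\lambda:=E_{2k-1}$ on $G$ and $K'_\lambda:=K_\lambda$ elsewhere. This is a chain with the same bars. Each of its cones is contained in $E_{2k-1}$ or contains $E_{2k+2}$.

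Again let $W:=\Omega(K')$ and $Z:=W\setminus\Omega(K)$. Write $(u_k,u_{k+1})=\rho(\cos\vartheta,\sin\vartheta)$, and let $W_0$ be the part of $W$ where $\rho>0$ and $0<\vartheta<2\pi$. No point of $E_{2k-1}$ satisfies these two conditions. A convex cone containing $E_{2k+2}$ is invariant under changes of $\vartheta$. Hence the coordinate $t:=\cot(\vartheta/2)$ identifies $W_0$ with $P\times\mathbb R$, where $P:=W_0\cap\{\vartheta=\pi\}$.

The closed subset $Z$ of $W$ is given by
$$\lambda\in G,\qquad u_i=0\ \text{ for }i>k+1,\qquad\rho>0,\qquad0<\vartheta\le\pi.$$
So $Z\subseteq W_0$, and its sections are empty or equal to $[0,+\infty[$. By Lemma 3.1, $K$ and $K'$ are isomorphic.

*Step 3: conclusion.* Each application of Step 2 lowers the sum of the indices $j$ for which $E_j$ occurs. After finitely many applications, $E_{2k+1}$ occurs only if $k=0$ or $E_{2k}$ occurs.

Such a chain is determined by its bars. On the $k$-th bar, $K_\lambda=E_{2k}$. If $\lambda$ lies in no bar, then $K_\lambda=E_{2k+1}$, where $k$ is the largest index of a nonempty bar below $\lambda$, and $k=0$ if there is none. □

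### 3.3 Classification and Normal Form

We pass from functions to chains by polar coordinates with a moving center.

**Proposition 3.3** *Let $f\in\mathcal Q_n$, with chain $K$. There is a smooth curve $a:J(f)\to\mathbb R^n$ such that $f(a(\lambda))<\lambda$ for all $\lambda$. For every such curve,*
$$\Psi_f(x):=\left(\frac{x-a(f(x))}{\|x-a(f(x))\|},\ f(x)\right)$$
*is a homeomorphism of $\{f>m\}$ onto $\Omega(K)$. If $f$ is $C^r$-regular, then $\Psi_f$ is a $C^r$ diffeomorphism.*

*Proof* Locally in $\lambda$, a constant curve satisfies the inequality. Since the sets $\{f<\lambda\}$ are convex, a partition of unity gives $a$.

By Lemma 2.1, $f$ does not attain $M$, so $\Psi_f$ is well defined and continuous. For $\lambda\in J(f)$, the point $a(\lambda)$ is interior to $S_\lambda(f)$. The ray from $a(\lambda)$ in the direction $u$ meets $\operatorname{bd}S_\lambda(f)=\{f=\lambda\}$ exactly once if $u\notin K_\lambda$, and misses it otherwise. Thus $\Psi_f$ is a bijection onto $\Omega(K)$, and a homeomorphism by invariance of domain.

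The inverse is $(u,\lambda)\mapsto x=a(\lambda)+su$, where $s>0$ solves $f(a(\lambda)+su)=\lambda$. If $f$ is $C^r$-regular, then $\nabla f(x)$ is a nonzero outer normal to $S_\lambda(f)$ at $x$. Since $a(\lambda)$ is an interior point, $\langle\nabla f(x),u\rangle>0$. By the implicit function theorem, $s$ is of class $C^r$. □

Proposition 3.2, applied to constant chains, shows that $\mathbb S\setminus K_\lambda$ is diffeomorphic to $\mathbb S\setminus\{e_1\}$ whenever $K_\lambda$ is not a subspace. Hence, for $\lambda\in J(f)$, we have homeomorphisms
$$\{f=\lambda\}\cong\begin{cases}\mathbb S^{n-k-1}\times\mathbb R^k,&\text{if }\lambda\in I_k(f),\\ \mathbb R^{n-1},&\text{if }\lambda\text{ lies in no bar.}\end{cases}\tag{4}$$
These $n+1$ spaces have pairwise different homotopy types.

**Theorem 3.1** *Let $f,g\in\mathcal Q_n$ have the same bars, with $J(f)=J(g)=\,]m,M[$. Then there is a homeomorphism $\phi_1:\{f>m\}\to\{g>m\}$ with $g\circ\phi_1=f$. Moreover:*

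(a) *If $f$ and $g$ are $C^r$-regular, then $\phi_1$ can be taken to be a $C^r$ diffeomorphism.*

(b) *If $d(f)=d(g)\le0$, then $f\sim g$.*

*Proof* Take $\phi_1:=\Psi_g^{-1}\circ\Lambda\circ\Psi_f$, where $\Lambda$ is the diffeomorphism given by Proposition 3.2. This proves the first assertion, part (a), and part (b) when there are no minimizers.

If the minimizers are unique, extend $\phi_1$ by sending one to the other. By Proposition 3.1, the sets $S_\lambda(g)$ are compact for $\lambda$ near $m$, and they shrink to the minimizer of $g$ as $\lambda\downarrow m$. Hence the extension is continuous. By symmetry, so is its inverse. □

Larger sets of minimizers require two lemmas. The first says that a function of $\mathcal Q_n$ looks like a distance function at low levels.

**Lemma 3.2** *Let $f\in\mathcal Q_n$ with $\min f=0$, and let $A:=\operatorname{argmin}f$. For all small $\varepsilon>0$ there is a homeomorphism $\Theta:\{f<\varepsilon\}\to\{\operatorname{dist}_A<\varepsilon\}$ with $\operatorname{dist}_A\circ\,\Theta=f$.*

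*Proof* Let $p(x)$ be the point of $A$ nearest to $x$. For $x\notin A$, let $\nu(x):=(x-p(x))/\operatorname{dist}_A(x)$. The unit outer normals of $A$ lie in the compact set
$$N:=\{\nu\in\mathbb S:\ \langle\nu,u\rangle\le0,\ \forall\,u\in A^\infty\}.$$
This set is disjoint from $A^\infty=S_0(f^{qx})$. Since $f^{qx}$ is lsc, we have $f^{qx}\ge\varepsilon$ on $N$ for all small $\varepsilon>0$.

The open rays $\{p+t\nu:\ t>0\}$, where $\nu$ is a unit outer normal at $p\in A$, partition $\mathbb R^n\setminus A$. Along each of them $f$ increases strictly from $0$, by semistrict quasiconvexity. By (1), its supremum on the ray is at least $\varepsilon$. Hence
$$\Theta(x):=p(x)+f(x)\nu(x)\quad(x\notin A),\qquad\Theta(x):=x\quad(x\in A)$$
is a bijection between the two open sets, and $\operatorname{dist}_A\circ\,\Theta=f$. It is continuous off $A$, and also on $A$ because $\|\Theta(x)-p(x)\|=f(x)$. Invariance of domain completes the proof. □

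**Lemma 3.3** *Let $A,B\subseteq\mathbb R^n$ be nonempty, closed and convex sets of the same dimension $d$. Assume that both are compact, or that neither $A^\infty$ nor $B^\infty$ is a subspace. Then $\operatorname{dist}_A\sim\operatorname{dist}_B$.*

*Proof* The case $d=0$ is trivial. Otherwise, after rigid motions, both sets lie in $V:=\mathbb R^d\times\{0\}$ and have $0$ in their relative interiors. Neither equals $V$. Let $\mu_A$ be the gauge of $A$ in $V$, and define on $V$
$$h_A(y):=\begin{cases}\max\left\{\mu_A(y),\dfrac{\|y\|}{1+\|y\|}\right\}-1,&y\in A,\\[2mm] \operatorname{dist}_A(y),&y\notin A.\end{cases}$$
This function is continuous, has range $[-1,+\infty[$, and increases strictly along rays from $0$. Its sublevel sets are convex. They are compact for $\lambda<0$ and have asymptotic cone $A^\infty$ for $\lambda\ge0$.

By Lemma 2.1, $h_A\in\mathcal Q_d$, and $0$ is its only minimizer. Its only nonempty bar is $I_0$, which equals $]-1,+\infty[$ if $A$ is compact and $]-1,0[$ otherwise. The same holds for $h_B$.

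By Theorem 3.1(b), $h_A=h_B\circ\phi$ for a homeomorphism $\phi$ of $V$. Taking positive parts gives $\operatorname{dist}_A=\operatorname{dist}_B\circ\,\phi$ on $V$. For $y\in V$ and $w\perp V$ we have $\operatorname{dist}_A(y+w)^2=\operatorname{dist}_A(y)^2+\|w\|^2$, and likewise for $B$. So $y+w\mapsto\phi(y)+w$ is the required homeomorphism. □

We can now prove the classification.

**Theorem 3.2** *Let $f,g\in\mathcal Q_n$. The following assertions are equivalent.*

(a) *$f\sim g$.*

(b) *$J(f)=J(g)$, $d(f)=d(g)$, and $I_k(f)=I_k(g)$ for $0\le k\le n-1$.*

*Proof* (a) ⇒ (b): Equivalent functions have the same range, homeomorphic sets of minimizers and homeomorphic level sets. Homeomorphic convex sets have the same dimension, and the bars are recovered from (4).

(b) ⇒ (a): By Theorem 3.1(b), we may assume that minimizers exist, and then that $m=0$. By Remark 3.1, $f$ and $g$ fall under the same case of Proposition 3.1(c).

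Suppose that $j_0=2k$. After orthogonal changes of variables, $f(y,w)=\bar f(w)$ and $g(y,w)=\bar g(w)$ on $\mathbb R^k\times\mathbb R^{n-k}$, where $\bar f,\bar g\in\mathcal Q_{n-k}$ have compact sets of minimizers. Since $I_i(\bar f)=I_{i+k}(f)$ and $d(\bar f)=d(f)-k$, and likewise for $g$, the pair $\bar f,\bar g$ satisfies (b). It suffices to treat this pair.

We may therefore assume that both sets of minimizers are compact, or that neither has a subspace as its asymptotic cone. By Theorem 3.1(b), we may also assume that their dimension $d$ is positive. In the two cases let, respectively,
$$B:=[-1,1]^d\times\{0\},\qquad B:=\mathbb R_+\times[-1,1]^{d-1}\times\{0\}.$$
For some $\varepsilon>0$, Lemmas 3.2 and 3.3 give homeomorphisms $\Theta_f$ and $\Theta_g$, from $\{f<\varepsilon\}$ and $\{g<\varepsilon\}$ onto $\{\operatorname{dist}_B<\varepsilon\}$, such that
$$\operatorname{dist}_B\circ\,\Theta_f=f,\qquad \operatorname{dist}_B\circ\,\Theta_g=g.$$
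We glue $\Theta_g^{-1}\circ\Theta_f$ to the map $\phi_1$ of Theorem 3.1.

By Proposition 3.3 with $a\equiv0$, the map $x\mapsto(x/\|x\|,\operatorname{dist}_B(x))$ identifies $\{0<\operatorname{dist}_B<\varepsilon\}$ with $F\times\,]0,\varepsilon[$. Here $F=\mathbb S$ in the first case, and $F=\mathbb S\setminus\{e_1\}\cong\mathbb R^{n-1}$ in the second. In these coordinates,
$$\Theta_g\circ\phi_1\circ\Theta_f^{-1}(u,\lambda)=(\gamma_\lambda(u),\lambda),$$
where each $\gamma_\lambda$ is a homeomorphism of $F$.

We may assume that $\gamma_{\varepsilon/2}$ is isotopic to the identity. Indeed, for $n\ge2$ the reflection $x_n\mapsto-x_n$ preserves $\operatorname{dist}_B$ and reverses the orientation of $F$. We compose $\Theta_g$ with it if necessary and apply Theorem 2.1. For $n=1$, either $F$ is a point, or $B=[-1,1]$ and the reflection interchanges the two points of $F$.

Choose homeomorphisms $\tilde\gamma_\lambda$ of $F$, jointly continuous in $(u,\lambda)$, that equal the identity for $\lambda\le\varepsilon/4$ and $\gamma_\lambda$ for $\lambda\ge\varepsilon/2$. Together with the identity on $B$, they define a continuous bijection $\tilde\gamma$ of $\{\operatorname{dist}_B<\varepsilon\}$ that preserves $\operatorname{dist}_B$. Put
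$$\phi:=\Theta_g^{-1}\circ\tilde\gamma\circ\Theta_f\ \text{ on }\{f<\varepsilon\},\qquad\phi:=\phi_1\ \text{ on }\{f>\varepsilon/2\}.$$
The two definitions agree on the overlap. Thus $\phi$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism, and $g\circ\phi=f$. □

Since $f^{qx}$ determines the spectrum, we obtain the answer to our question.

**Corollary 3.1** *Let $f,g\in\mathcal Q_n$ with $f^{qx}=g^{qx}$. Then $f\sim g$ iff $d(f)=d(g)$.*

The condition on the dimensions is not automatic: $\|x\|$ and $\max\{\|x\|-1,0\}$ have the same qx-asymptotic function. Note also that the invariants are the bars and not the whole spectrum. For instance, the function of Example 3.1 is equivalent to a linear function, whose spectrum has no finite entry.

We turn to the normal form. Consider extended real numbers $c_0\le\dots\le c_{2n}$ with $c_0<c_{2n}$, and an integer $d$. Let $j_0$ be the largest index with $c_{j_0}=c_0$. We call these data *admissible* if one of the following holds:

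- $d=-1$ and $j_0$ is odd;
- $c_0$ is finite and $\lceil j_0/2\rceil\le d\le n$.

By Proposition 3.1, the data of every $f\in\mathcal Q_n$ are admissible.

**Theorem 3.3** (a) *For all admissible data there are continuous quasiconvex functions $\psi_k:\mathbb R\to[c_0,c_{2n}[$, with*
$$\lim_{t\to+\infty}\psi_k(t)=c_{2k-1},\qquad\lim_{t\to-\infty}\psi_k(t)=c_{2k},$$
*such that*
$$g(x):=\max\{\psi_1(x_1),\dots,\psi_n(x_n)\}\tag{5}$$
*belongs to $\mathcal Q_n$, has spectrum $(c_j)$, and satisfies $d(g)=d$. If $c_0=-\infty$, some $\psi_k$ may take the value $-\infty$.*

(b) *Every $f\in\mathcal Q_n$ is equivalent to the function (5) built from its own spectrum and from $d(f)$.*

*Proof* (a) Write $m:=c_0$. Choose continuous functions $\psi_k$ with the stated limits, as follows.

- If $2k\le j_0$, let $\psi_k\equiv m$.
- If $2k-1=j_0$ and $d=-1$, let $\psi_k$ be strictly decreasing.
- If $2k-1=j_0$ and $d\ge0$, let $\psi_k$ be strictly decreasing on $]-\infty,0]$ and equal to $m$ on $\mathbb R_+$.
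- If $2k-1>j_0$, let $\psi_k$ equal $m$ on $[-r_k,r_k]$, decrease strictly to the left of this interval, and increase strictly to its right. Here $r_k:=1$ if $k\le d$, and $r_k:=0$ otherwise.

If $m=-\infty$, then $d=-1$, and the strictly decreasing $\psi_k$ is finite everywhere. So $g$ is always real-valued and continuous, with infimum $c_0$ and supremum $c_{2n}$.

For $\lambda>m$, the set $S_\lambda(g)$ is the product of the intervals $\{\psi_k\le\lambda\}$. Each of them is the closure of $\{\psi_k<\lambda\}$, so $g\in\mathcal Q_n$ by Lemma 2.1. The set of minimizers is the product of the sets $\{\psi_k=m\}$, and it has dimension $d$.

For $\lambda\in J(g)$, the interval $\{\psi_k\le\lambda\}$ is unbounded above iff $c_{2k-1}\le\lambda$, and unbounded below iff $c_{2k}\le\lambda$. Hence $K_\lambda=E_j$ when $c_j\le\lambda<c_{j+1}$. Since $E_j$ contains an orthogonal image of $E_i$ iff $i\le j$, the spectrum of $g$ is $(c_j)$.

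(b) This follows from (a) and Theorem 3.2. □

### 3.4 Comparison with Other Results

For one fixed level, (4) is the classical description of the boundary of a convex body, and radial projection is the classical way to obtain it [6,7]. Theorem 3.2 treats all levels with one homeomorphism, including those at which the topology changes. It shows that the way in which one level set degenerates into another carries no further invariant.

The product structures of [8–11] do not allow such changes on $\mathbb R^n$. On the other hand, the results of [9–11] cover functions that are not quasiconvex, and those of [10,11] are smooth across the minimizers. For a smooth function without critical points and with all bars empty, the product structure also follows from Meigniez's theorem on submersions with Euclidean fibers [16]. Yamaguchi [17] developed a Morse theory for locally geodesically quasiconvex functions, aimed at the topology of the underlying manifold. We know of no earlier classification of the functions of $\mathcal Q_n$.

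Both semistrictness and the fact that the domain is the whole space are essential.

**Example 3.2** Let $\mu_N$ be the gauge of a regular $N$-gon inscribed in the unit circle of $\mathbb R^2$, where $N\geq3$.

(i) The functions $f_N(x):=\max\{\min\{\mu_N(x),1\},\|x\|\}$ are continuous and quasiconvex. They have a unique minimizer and the same qx-asymptotic function. The only level set with interior points is $\{f_N=1\}$, and $\operatorname{cl}\{f_N<1\}\cap\operatorname{cl}\{f_N>1\}$ consists of the $N$ vertices. So no two of these functions have the same type.

(ii) Restrict the convex function $\mu_N$ to the open unit disc. The largest number of components of a level set is $N$, attained at level $1$. So on a disc, even convex functions have infinitely many types.

## 4 Applications in Optimization

We now allow changes of scale, which do not alter a minimization problem.

For $f\in\mathcal Q_n$, the nonempty bars and the components of their complement divide $J(f)$ into finitely many intervals. Reading from left to right, write the letter $k$ for the bar $I_k(f)$, and the letter $*$ for each component of the complement. We call the result the *word* of $f$.

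**Theorem 4.1** *Two functions $f,g\in\mathcal Q_n$ have the same type iff they have the same word and $d(f)=d(g)$. The number of types in $\mathcal Q_n$ is*
$$\frac{(8n+5)\,3^{n-1}-1}{2}.$$
*Exactly $3^{n-1}$ of them have no minimizer, and exactly $2\cdot3^{n-1}$ have a unique minimizer.*

*Proof* An increasing homeomorphism $\tau$ of the range preserves the family of sublevel sets, so $I_k(\tau\circ g)=\tau(I_k(g))$. By Theorem 3.2, the word and $d$ are invariants of the type.

Conversely, each interval of the division is open on the right and, except for the first, closed on the left. If the words agree, some increasing smooth diffeomorphism $\tau:J(g)\to J(f)$ therefore matches the intervals. If minimizers exist, $\tau$ extends continuously to the minimum value. When $d(f)=d(g)$, Theorem 3.2 gives $f\sim\tau\circ g$.

In a word, the numbers increase strictly, no two stars are adjacent, and $0$ can only be the first letter. Every nonempty word in the letters $0,\dots,n-1,*$ that obeys these rules occurs. To see this, assign the index $2k$ to the letter $k$, the index $2k+1$ to a star following $k$, and the index $1$ to an initial star. Choose a finite spectrum with $c_j<c_{j+1}$ exactly for the assigned indices, and apply Theorem 3.3(a).

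By this construction and Proposition 3.1, the possibilities are as follows.

- There are $2\cdot3^{n-1-k}$ words that begin with $k$. Indeed, $k$ may or may not be followed by a star, and each larger number is absent, present without a following star, or present with one. The possible values of $d$ are $k,\dots,n$.
- There are $3^{n-1}$ words that begin with a star. The possible values of $d$ are $-1,1,\dots,n$.

The total is
$$\sum_{k=0}^{n-1}2(n-k+1)3^{n-1-k}+(n+1)3^{n-1}=\frac{(8n+5)3^{n-1}-1}{2}.$$
The counts for $d=-1$ and $d=0$ are read from the same list. □

Thus there are $6$ types on the line, $31$ in the plane and $130$ in $\mathbb R^3$. Without critical points, the classification also holds in the smooth category.

**Corollary 4.1** *Up to smooth diffeomorphisms of $\mathbb R^n$ and increasing smooth diffeomorphisms between ranges, there are exactly $3^{n-1}$ smooth quasiconvex functions $\mathbb R^n\to\mathbb R$ without critical points.*

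*Proof* Such functions belong to $\mathcal Q_n$ by Lemma 2.1, and they have no minimizer. By Theorem 3.1(a) and the preceding proof, two of them with the same word differ by diffeomorphisms as stated. It remains to realize each admissible spectrum with $d=-1$ by such a function.

Let $j_0=2k-1$ and $J:=\,]c_0,c_{2n}[$. For $1\le j\le 2n$, choose a smooth $a_j:J\to\mathbb R_+$ such that $a_j'<0$ for $\lambda<c_j$, $a_j=0$ for $\lambda\ge c_j$, and $a_j\to0$ as $\lambda\uparrow c_{2n}$. We also require that $a_{2k}\to+\infty$ as $\lambda\downarrow c_0$, and that $a_j\le1/(2n)$ for $j\ne2k$. Put
$$H(x,\lambda):=\sum_{i=1}^n\big(a_{2i-1}(\lambda)\exp(x_i)+a_{2i}(\lambda)\exp(-x_i)\big).$$
Then $\partial_\lambda H<0$, and $H(x,\cdot)$ maps $J$ onto $]0,+\infty[$. So the equation $H(x,g(x))=1$ defines a smooth function $g:\mathbb R^n\to J$, whose sublevel sets $\{H(\cdot,\lambda)\le1\}$ are convex.

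Since $a_{2k-1}=0$, we have $H(te_k,\lambda)<1$ for large $t$. Hence these sublevel sets are nonempty and, by convexity, $\nabla_xH\ne0$ wherever $H=1$. Thus $g$ has no critical point. Finally, $(S_\lambda(g))^\infty=E_j$ for $\lambda\in J\cap[c_j,c_{j+1}[$, so $g$ has the prescribed spectrum. □

A number $\lambda\in J(f)$ is a *typical value* of $f$ if, for some open interval $U\ni\lambda$ and some space $F$, there is a homeomorphism $f^{-1}(U)\to F\times U$ whose second component is $f$. Otherwise it is a *bifurcation value*. Such values may be caused by the behavior at infinity alone, as is well known for polynomials [18]. In $\mathcal Q_n$ they can be listed exactly, without any algebraic assumption.

**Theorem 4.2** *The bifurcation values of $f\in\mathcal Q_n$ are the endpoints of its nonempty bars that lie in $J(f)$. There are at most $2n-1$ of them, and this bound is attained. If $f$ is $C^r$-regular, the trivializations at typical values can be taken to be $C^r$ diffeomorphisms.*

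*Proof* By (4), every neighborhood of such an endpoint contains two values whose level sets are not homeomorphic.

Any other $\lambda\in J(f)$ lies in an open interval $U\subseteq J(f)$ that is contained in one bar or meets none. On $U$, the chain of $f$ has the same bars as the constant chain $K_\lambda$. Propositions 3.2 and 3.3 give a trivialization $f^{-1}(U)\to(\mathbb S\setminus K_\lambda)\times U$ with the stated regularity.

The endpoints are among $c_1,\dots,c_{2n-1}$. For a strictly increasing spectrum, which exists by Theorem 3.3(a), all of these are bifurcation values. □

A change of scale alone does not always make a quasiconvex function convex. Deciding when it does is a problem going back to Fenchel (see [19]). Changes of variables have also been used for this purpose [20]. When both are allowed, the answer in $\mathcal Q_n$ depends only on $f^{qx}$.

**Theorem 4.3** *Let $f\in\mathcal Q_n$ and $A:=\operatorname{argmin}f$. The following assertions are equivalent.*

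(a) *$f$ has the same type as a convex function $\mathbb R^n\to\mathbb R$.*

(b) *Either the cones $S_\lambda(f^{qx})$, $\lambda\in J(f)$, all equal one subspace, or none of them is a subspace.*

(c) *$f$ has no bifurcation value.*

*In this case $f$ has the type of $\operatorname{dist}_A$ if $A\neq\emptyset$, and the type of a nonzero linear function if $A=\emptyset$.*

*Proof* Both (b) and (c) say that the word of $f$ has one letter. The chain of a convex function is constant, so (a) implies this by Theorem 4.1.

Conversely, suppose that the word has one letter. If $A\ne\emptyset$, the chain of $\operatorname{dist}_A$ is constantly $A^\infty$. By Proposition 3.1(c), $\operatorname{dist}_A$ has the same word as $f$, and it has the same minimizers. If $A=\emptyset$, the word of $f$ is $*$, as for a nonzero linear function. In both cases Theorem 4.1 applies. □

**Remark 4.1** By [5, Proposition 4.4], a function of $\mathcal Q_n$ belongs to the class $\mathcal C$ introduced in [4] iff $f^{qx}$ takes no values other than $\inf f$ and $+\infty$. Its chain is then constant. So every function of $\mathcal Q_n\cap\mathcal C$ is convex up to a change of variables and of scale.

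Our last example concerns strictly quasiconvex functions, that is, those with $f<\max\{f(x),f(y)\}$ on $]x,y[$ for all $x\neq y$.

**Example 4.1** Let $f:\mathbb R^n\to\mathbb R$ be continuous and strictly quasiconvex. Its level sets contain no segment. Hence $d(f)\le0$, and no cone $K_\lambda$ with $\lambda\in J(f)$ contains a line. The word of $f$ is therefore $0$, $*$ or $0*$.

The first two words are realized by $\|x\|^2$ and $\sum_i\exp(x_i)$. The third is realized by
$$f(x):=\begin{cases}\dfrac{\|x\|}{1+x_1},&\text{if }\|x\|\le1+x_1,\\[2mm] \|x\|-x_1,&\text{otherwise.}\end{cases}$$
Its sublevel sets are solid ellipsoids for $0<\lambda<1$ and solid paraboloids for $\lambda\ge1$ (segments and half-lines if $n=1$). So in every dimension there are exactly three types of continuous strictly quasiconvex functions, and exactly one of them contains no convex function.

## 5 Conclusions

For nonconstant, continuous and semistrictly quasiconvex functions on $\mathbb R^n$, the qx-asymptotic function and the dimension of the set of minimizers determine the function up to a homeomorphism. The relevant information is contained in $2n+1$ minimax values, which yield a separable normal form, a finite list of types, the bifurcation values and a criterion for hidden convexity.

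Our changes of variables are in general only continuous. For $C^r$-regular functions we obtained diffeomorphisms between the complements of the sets of minimizers. We have not addressed the differentiable classification across the minimizers, or quantitative bounds on the changes of variables.
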